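# How fast does $\ell_p$-based Laplacian regularization forget the unlabeled data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With finitely many labels and infinitely many unlabeled points drawn from a density $\mu$ on $[0,1]^d$, $\ell_p$-based Laplacian regularization minimizes $\int|\nabla f|^p\mu^2$ among interpolants of the labels. The estimate is known to lose its dependence on $\mu$ as $p\to\infty$. We determine the rate of this loss. Both the Euler–Lagrange equation and the explicit one-dimensional solution suggest the rate $1/p$. We prove that this rate is correct for densities with a Lipschitz logarithm, and wrong without smoothness. In every dimension $d\ge2$, for every set of labels that are not all equal, and for every $K>1$, the largest effect of a density with $\sup\mu/\inf\mu\le K$ is of exact order $p^{-1/2}$. The upper bound does not depend on the number of labels, needs no lower bound on the gradient, and has the optimal growth $\sqrt{\log K}$. The lower bound comes from thin layers of data that run almost parallel to the gradient. For a fixed continuous density the effect is $o(p^{-1/2})$, and no better rate holds.

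## 1 Introduction

A semi-supervised method is useful only to the extent that its output responds to the unlabeled data. El Alaoui, Cheng, Ramdas, Wainwright and Jordan [10] studied this response for $\ell_p$-based Laplacian regularization on a geometric random graph. In the limit of infinitely many unlabeled points with density $\mu$, they obtained the equation
$$\Delta_2 f+2\langle\nabla\log\mu,\nabla f\rangle+(p-2)\Delta_\infty f=0, \tag{1}$$
where $\Delta_\infty$ is the normalized infinity-Laplacian. They identified a tradeoff. The estimate degenerates unless $p>d$, while at $p=\infty$ it does not depend on $\mu$ at all.

The second half of this tradeoff has remained qualitative. This paper addresses the following question: *for a given $p$, by how much can the unlabeled data change the prediction?*

There is an obvious guess. After dividing (1) by $p$, the density appears with a coefficient of order $1/p$. In dimension one the equation can be solved, and the effect of the density is indeed $O(1/p)$, however rough $\mu$ is. In higher dimensions the guess faces two obstacles. The ellipticity of (1) degenerates as $p\to\infty$, so a small coefficient need not have a small effect. Moreover, the coefficient involves $\nabla\mu$, which is not controlled by bounds on $\mu$.

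**Our contributions:** We prove an upper bound in which the Lipschitz part of $\log\mu$ contributes $O(1/p)$ and the bounded part contributes $O(p^{-1/2})$. We then show that both rates are attained for *every* nonconstant finite set of labels in *every* dimension $d\ge2$. Thus a density that varies by only one percent can, for large $p$, have a much greater effect than any fixed smooth positive density. We also determine the worst-case dependence on the ratio $\sup\mu/\inf\mu$, and the best rate valid for all continuous densities.

## 2 Continuum model

Let $Q=[0,1]^d$, let $O\subset Q$ be a finite set with labels $(y_o)_{o\in O}$, and let
$$L=\max_{o\ne o'}\frac{|y_o-y_{o'}|}{|o-o'|}.$$
By a *density* we mean a measurable function $\mu$ on $Q$ that is bounded above and below by positive constants. Normalization plays no role. The *contrast* of $\mu$ is the ratio $\sup\mu/\inf\mu$.

For $p>d$, let $f_{p,\mu}$ be the unique solution of
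$$\min_{f\in W^{1,p}(Q)}\int_Q|\nabla f|^p\mu^2\,dx\qquad\text{subject to } f(o)=y_o\text{ for all }o\in O.$$
This is the limiting problem derived in [10]. Among interpolants, its solution is characterized by
$$\int_Q\mu^2|\nabla f|^{p-2}\nabla f\cdot\nabla\zeta\,dx=0\qquad\text{for all }\zeta\in W^{1,p}(Q)\text{ vanishing on }O. \tag{2}$$

We write $v_p=f_{p,1}$ for the estimate under the uniform density. It can be computed without seeing any unlabeled data. We measure the effect of the unlabeled data by
$$\mathcal D_p(\mu)=\|f_{p,\mu}-v_p\|_{L^\infty(Q)}.$$

## 3 Rates of forgetting

Our first result bounds the effect of an arbitrary density.

**Theorem 3.1.** *Let $p>d\ge2$. Suppose that $\log\mu=\varphi_0+\varphi_1$, where $\sup\varphi_0-\inf\varphi_0\le k$ and $\varphi_1$ is $\Lambda$-Lipschitz. Then*
$$\mathcal D_p(\mu)\le C_d\,L\left(\sqrt{\frac kp}+\frac{1+\Lambda}{p}\right),$$
*where $C_d$ depends only on $d$.*

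The proof is given in Appendix B. The next result shows that neither rate can be improved for any nontrivial choice of labels.

**Theorem 3.2.** *Let $d\ge2$, suppose that the labels are not all equal, and fix $K>1$ and $\Lambda>0$. There is $c>0$ such that the following hold for all sufficiently large $p$.*

*(a) Some smooth density of contrast at most $K$ satisfies $\mathcal D_p(\mu)\ge c/\sqrt p$.*

*(b) Some density with $\Lambda$-Lipschitz logarithm satisfies $\mathcal D_p(\mu)\ge c/p$.*

The densities depend on $p$. The constant $c$ and the threshold for $p$ depend on the labeled data, $K$ and $\Lambda$, and the proof in Appendix C does not make them explicit. Together, the two theorems give
$$\sup_{\mathrm{contrast}(\mu)\le K}\mathcal D_p(\mu)\asymp\frac1{\sqrt p},\qquad\sup_{\mathrm{Lip}(\log\mu)\le\Lambda}\mathcal D_p(\mu)\asymp\frac1p\qquad\text{as }p\to\infty. \tag{3}$$

For worst-case labels there is also a non-asymptotic lower bound, which matches Theorem 3.1 jointly in $p$ and the contrast. It is proved in Appendix D.

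**Theorem 3.3.** *Let $d\ge2$, $p\ge2d$ and $1\le\log K\le p$. There are a finite labeled set with $L\le1$ and a smooth density of contrast at most $K$ such that*
$$\mathcal D_p(\mu)\ge c_d\sqrt{\frac{\log K}{p}},$$
*where $c_d>0$ depends only on $d$.*

### 3.1 Main ideas of the proofs

The exponent $1/2$ has a geometric explanation. Suppose that the density alternates between two values on thin layers that make a small angle $\vartheta$ with $\nabla f$. From one layer to the next, the direction of the gradient changes by order $\vartheta$, but its length changes only by a relative amount of order $\vartheta^2$. A bounded contrast can sustain a relative change of order $1/p$ in the length. It can therefore turn the average flux $\mu^2|\nabla f|^{p-2}\nabla f$ through an angle of order $p^{-1/2}$ (Lemma C.1).

To use this freedom, we translate each level set of $v_p$ by an amount proportional to its height. A shear of size $p^{-1/2}$ becomes a subsolution once its flux is turned through a comparable angle. Near a suitable labeled point, the sheared function gains more over $v_p$ inside a certain region than on its boundary. This forces $f_{p,\mu}$ away from $v_p$.

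For the upper bound, we minimize $v_p$ over ellipsoids of size $\varepsilon$ whose axes vary with the center. The result is a strict supersolution whose margin is of order $\varepsilon p|\nabla f|^{p-1}$ (Lemma B.1). This has the same homogeneity as the drift in (1), so it absorbs the Lipschitz part of $\log\mu$ even near critical points. The bounded part is handled by an iteration over level sets, in which the gradient bound is halved at each step.

## 4 Insights and consequences

### 4.1 The one-dimensional problem is misleading

When $d=1$, the derivative of $f_{p,\mu}$ between consecutive labels is proportional to $\mu^{-2/(p-1)}$. Every density of contrast at most $K$ therefore satisfies
$$\mathcal D_p(\mu)\le L\big(K^{2/(p-1)}-1\big).$$
There is no gap between rough and smooth densities in this case.

For $L=1$, moving the prediction by a small amount $t$ thus requires $\log K\gtrsim tp$ on the line. In higher dimensions, for worst-case labels and $p^{-1/2}\lesssim t\ll1$, Theorems 3.1 and 3.3 show that the required contrast satisfies $\log K\asymp t^2p$.

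### 4.2 A typical continuous density is forgotten slowly

The slow rate does not depend on changing the density with $p$.

**Corollary 4.1.** *Let $d\ge2$ and suppose that the labels are not all equal.*

*(a) Every continuous density satisfies $\mathcal D_p(\mu)=o(p^{-1/2})$. If $\mu$ is Hölder continuous with exponent $s\in(0,1]$, then $\mathcal D_p(\mu)=O(p^{-1/(2-s)})$.*

*(b) Let $(\delta_p)_{p\in\mathbb N}$ be any positive sequence tending to zero. For all $\log\mu$ in a residual subset of $C(Q)$,*
$$\limsup_{p\to\infty}\frac{\sqrt p\,\mathcal D_p(\mu)}{\delta_p}=\infty.$$

See Appendix E for the proof.

### 4.3 Inf-minimization can be a slow approximation

For any function $g_p$ that does not depend on the density, the triangle inequality and Theorem 3.2 give
$$\sup_{\mathrm{contrast}(\mu)\le K}\|f_{p,\mu}-g_p\|_\infty\ge\frac{c}{2\sqrt p}$$
for large $p$. In particular, $f_{p,\mu}$ cannot approach the absolutely minimal Lipschitz extension faster than $p^{-1/2}$ uniformly over this class, however close $K$ is to one.

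## 5 Related work

Slepčev and Thorpe [22] proved that the graph minimizers converge to $f_{p,\mu}$ for continuous densities, $p>d$ and suitable bandwidths. Calder proved consistency for the game-theoretic $p$-Laplacian [6] and for Lipschitz learning [7], where self-tuning weights restore sensitivity to the density. The loss of sensitivity as $p\to\infty$ is discussed in [10, 13, 22], and Aihara [1] proves convergence of weighted $p$-harmonic functions to infinity-harmonic ones. We are not aware of an earlier rate for the effect of the density when $d\ge2$.

The closest quantitative result is due to Bungert [4]. It concerns a different quantity, the distance between unweighted $p$-harmonic and infinity-harmonic functions. His bound is $O(p^{-1/4})$, or $O(p^{-1/2})$ if the gradient is bounded below. Lindgren and Lindqvist [17] study stability of the infinity-Laplace equation under the first-order perturbation produced by a variable exponent. These arguments go back to Jensen's construction of strict supersolutions [15], which loses strength where the gradient is small.

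Several of our tools adapt known ideas. Envelopes over balls of variable radius are due to Caffarelli [5]. Envelopes of fixed radius were used for the infinity-Laplacian by Armstrong and Smart [2]. Our choice of radii was suggested by the adjoint estimates of Evans and Smart [12], and we use ellipsoids in order to respect the boundary condition on the cube.

Lemma C.2 is a version for finite $p$ of the flatness estimate of Evans and Smart [11]. The consequence that we need also follows from the much stronger uniform $C^{1,\alpha}$ estimates of Nyström [20], but we give a short direct proof. Laminates are a classical tool in the theory of composites [19], and the large-exponent limit of power-law composites was studied by Garroni, Nesi and Ponsiglione [14].

## 6 Conclusion and open problems

The estimate forgets a Lipschitz density at rate $1/p$, and a density of bounded contrast at the worst-case rate $p^{-1/2}$. The gap appears for all nonconstant labels as soon as $d\ge2$, and it is caused by fine layered structure in the data.

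We do not know the exact rate for Hölder densities, and we do not claim that the exponent in Corollary 4.1(a) is sharp for $s<1$. Our results also concern the continuum limit. A graph can only resolve layers that are wider than its bandwidth, so it would be interesting to locate the transition between the two rates in (3) at a finite sample size.

## A Preliminaries

By scaling the labels we assume $L=1$, the case $L=0$ being trivial. The letter $C$ denotes constants that depend only on $d$. We write
$$F(\xi)=|\xi|^{p-2}\xi,\qquad A(\xi)=I+(p-2)\frac{\xi\otimes\xi}{|\xi|^2}.$$

We extend functions from $Q$ to $\mathbb R^d$ by even reflection in the hyperplanes $\{x_i=j\}$, $j\in\mathbb Z$, and let $\tilde O$ be the set of reflected copies of $O$. By (2), the function $v_p$ is $p$-harmonic in $\mathbb R^d\setminus\tilde O$. We use the standard facts that $p$-harmonic functions obey the comparison principle, are $C^1$, and are smooth solutions of $\operatorname{tr}(A(\nabla v)\nabla^2v)=0$ where $\nabla v\ne0$ (see [18]).

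For $p\ge2d$ and a cube $Q'$ of side $r$, Morrey's inequality reads
$$\operatorname{osc}_{Q'}f\le Cr^{1-d/p}\|\nabla f\|_{L^p(Q')}. \tag{4}$$
Comparison with a $1$-Lipschitz interpolant gives
$$\|\nabla f_{p,\mu}\|_{L^p(Q)}\le\mathrm{contrast}(\mu)^{2/p}. \tag{5}$$
By truncation, $f_{p,\mu}$ lies between the smallest and largest labels. Hence $\mathcal D_p(\mu)\le\sqrt d$.

Semiconvex functions are twice differentiable almost everywhere. The following standard argument, as in [16], converts pointwise inequalities into weak ones.

**Lemma A.1.** *Let $U$ be Lipschitz and semiconvex on an open set. Let $\tilde F$ be a $C^1$ vector field on a closed ball containing the values of $\nabla U$, and suppose that the symmetric part of $D\tilde F$ is positive semidefinite. Then, in distributions,*
$$\operatorname{div}\tilde F(\nabla U)\ge\operatorname{tr}\big(D\tilde F(\nabla U)\nabla^2U\big),$$
*where $\nabla^2U$ is the almost everywhere Hessian.*

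*Proof.* Equality holds for the mollifications of $U$. Their right-hand sides are uniformly bounded below and converge almost everywhere. Integrate against a nonnegative test function and apply Fatou's lemma. ∎

## B Proof of Theorem 3.1

Write $v=v_p$. The proof rests on the following barrier, which is constructed in Section B.2.

**Lemma B.1.** *Let $p\ge2d$ and $1/p\le\varepsilon\le1/20$, and set $G=\{x:\operatorname{dist}(x,\tilde O)>6\varepsilon\}$. There is a Lipschitz function $V$ on $\mathbb R^d$, invariant under the reflections, such that:*

*(a) $v-C\varepsilon\le V\le v$;*

*(b) $-\operatorname{div}F(\nabla V)\ge c_0\varepsilon p|\nabla V|^{p-1}$ weakly in $G$, where $c_0=c_0(d)>0$;*

*(c) $|\nabla V(x)|\le6\varepsilon^{-1}\operatorname{osc}_{B(x,3\varepsilon)}V+6\varepsilon$ for almost every $x\in G$.*

### B.1 Comparison with the barrier

Set
$$\varepsilon=M\left(\sqrt{k/p}+(1+\Lambda)/p\right),$$
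where $M=M(d)\ge2d$ is large. Since $\mathcal D_p(\mu)\le\sqrt d$, we may assume $\varepsilon\le1/20$. Then $p\ge2d$, $k\le p$, $\Lambda\le p$ and $\varepsilon^{-d/p}\le p^{d/p}\le C$.

After multiplying $\mu$ by a constant, write $\mu^2=w_0w_1$ with
$$e^{-2k}\le w_0\le1,\qquad\max w_1=1,\qquad|\nabla w_1|\le2\Lambda w_1.$$
In particular, $C^{-p}\le\mu^2\le w_1\le1$.

Let $u=f_{p,\mu}$ and $Z=u-V$. By (4), (5) and Lemma B.1(a), there is $t_0\le C\varepsilon$ such that $Z\le t_0$ within distance $7\varepsilon$ of $\tilde O$. We will show that $Z\le C\varepsilon$ everywhere. This gives $u\le v+C\varepsilon$, and changing the sign of the labels gives the reverse bound.

**An energy inequality.** For $t\ge t_0$, let $\zeta=(Z-t)_+$. By reflection symmetry, Lemma B.1(b) may be tested on $Q$ with $w_1\zeta$. For large $M$ we have $2\Lambda\le c_0\varepsilon p/2$. Subtracting (2), we obtain
$$\frac{c_0}{2}\varepsilon p\int_Qw_1|\nabla V|^{p-1}\zeta\le\int_{Q\cap\{Z>t\}}w_1\big(F(\nabla V)-w_0F(\nabla u)\big)\cdot(\nabla u-\nabla V). \tag{6}$$
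For vectors $a$ and $b$, the Cauchy–Schwarz inequality gives
$$\big(F(b)-w_0F(a)\big)\cdot(a-b)\le\big(|b|^{p-1}-w_0|a|^{p-1}\big)(|a|-|b|).$$
The right-hand side is positive only when $|b|<|a|<e^{2k/(p-1)}|b|$. It is therefore at most $(e^{2k/(p-1)}-1)|b|^p$, which is at most $\varepsilon^2|b|^p$ for large $M$.

Define $H(t)=\int_{Q\cap\{Z>t\}}w_1|\nabla V|^{p-1}$. Suppose that, for some $\tau\ge t_0$ and $m>0$,
$$|\nabla V|\le m\quad\text{almost everywhere on }\{Z>\tau\}. \tag{7}$$
Then (6) implies, with $C_1=2/c_0$,
$$\int_t^\infty H(s)\,ds\le\frac{C_1\varepsilon m}{p}H(t)\qquad\text{for all }t\ge\tau.$$
Since $H$ is nonincreasing, it follows that $H(t+h)\le H(t)/2$ for $h=2C_1\varepsilon m/p$.

**Halving the gradient.** Let $N=N(d)\ge1$ be chosen below, and set $\tau'=\tau+\lceil Np\rceil h$. As $H(\tau)\le m^{p-1}$, we have
$$\int_{Q\cap\{Z>\tau'\}}\mu^2|\nabla u|^p\le\int_{Q\cap\{Z>\tau'\}}\mu^2|\nabla V|^p\le mH(\tau')\le2^{-Np}m^p.$$
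The first inequality compares the minimizer $u$ with the interpolant $\min(u,V+\tau')$. Taking $p$th roots gives
$$\|\nabla u\|_{L^p(Q\cap\{Z>\tau'\})}+\|\nabla V\|_{L^p(Q\cap\{Z>\tau'\})}\le C2^{-N}m. \tag{8}$$

By (4) and (8), the oscillation of $(Z-\tau')_+$ on any cube of side $6\varepsilon$ is at most $C_2\varepsilon m$. Set $\tau''=\tau'+C_2\varepsilon m$. If $Z(x)>\tau''$, then $Z>\tau'$ on the whole cube of side $6\varepsilon$ centered at $x$. We may therefore apply (4) and (8) to $V$ on this cube. Lemma B.1(c) yields
$$|\nabla V|\le C2^{-N}m+6\varepsilon\quad\text{almost everywhere on }\{Z>\tau''\}.$$
Choose $N$ so that $C2^{-N}\le1/4$. If $m\ge24\varepsilon$, then (7) holds with $(\tau,m)$ replaced by $(\tau'',m/2)$, and $\tau''-\tau\le C\varepsilon m$.

**Conclusion.** By (4), (5) and parts (a) and (c) of the lemma, (7) holds initially with $\tau=t_0$ and $m=C$. We iterate until $m<24\varepsilon$. The increments of $\tau$ are bounded by a geometric series, so at this stage $\tau'\le C\varepsilon$. The function $(Z-\tau')_+$ vanishes on $O$. Applying (4) on $Q$ together with (8) gives $Z\le\tau'+Cm\le C\varepsilon$. ∎

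### B.2 Proof of Lemma B.1

Let $\gamma=1/(96d)$, and let $\rho$ be the $1$-periodic function equal to $1+\gamma(s-\frac12)^2$ on $[0,1]$. It is even and $\gamma$-Lipschitz, with values in $[1,2]$. Define
$$R(x)=\operatorname{diag}\big(\rho(x_1),\dots,\rho(x_d)\big),\qquad\tilde v(x)=\min_{|\omega|\le1}v\big(x+\varepsilon R(x)\omega\big),$$
and
$$V(x)=\min_{x'}\Big\{\tilde v(x')+\frac{|x-x'|^2}{2t}\Big\}.$$
We take $t>0$ so small that $0\le\tilde v-V\le\varepsilon^2$ and all minimizers $x'$ lie within distance $\varepsilon$ of $x$. The function $V$ is Lipschitz, semiconcave and invariant under the reflections. Part (a) follows from (4) and (5).

Fix $\hat x\in G$ at which $V$ is twice differentiable, and write $P=\nabla V(\hat x)$ and $X=\nabla^2V(\hat x)$. Assume $P\ne0$, and let $x$ be a minimizer in the definition of $V(\hat x)$. Then
$$\tilde v(x+h)\ge\tilde v(x)+P\cdot h+\tfrac12h^\top Xh+o(|h|^2). \tag{9}$$
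Write $R=R(x)$, let $\omega$ attain the minimum defining $\tilde v(x)$, and set $x^*=x+\varepsilon R\omega$ and $\xi=\nabla v(x^*)$.

**First-order conditions.** Insert $\tilde v(x+h)\le v(x+h+\varepsilon R(x+h)\omega)$ into (9), and take $h$ along the coordinate axes. This gives
$$|P_i-\xi_i|\le\varepsilon\gamma|\xi_i|\qquad\text{for every }i. \tag{10}$$
Hence $\xi\ne0$, the function $v$ is smooth near $x^*$, and $\omega=-R\xi/|R\xi|$.

If $x_i\in\mathbb Z$, reflection in the $i$th coordinate produces another minimizer, with $\xi_i$ replaced by $-\xi_i$. Applying (10) to both minimizers shows that $\xi_i=\omega_i=P_i=0$. In all cases, therefore,
$$P=(I+\varepsilon D)\xi,\qquad D=\operatorname{diag}\big(\omega_i\rho'(x_i)\big),$$
where the entries with $x_i\in\mathbb Z$ are taken to be zero.

**Proof of (b).** Since $|P-\xi|\le\varepsilon\gamma|\xi|$, there is a scalar multiple $S$ of a rotation such that $S^\top\xi=P$ and $\|S-I\|\le\varepsilon\gamma$. Indeed, let $S^\top$ act by a complex multiplication in a plane containing $\xi$ and $P$, and by the modulus of that multiplier on the orthogonal complement. Set
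$$T=R^{-1}\big(\varepsilon^{-1}(S-I)-D\big).$$
Then $\|T\|\le2\gamma$. Moreover $\omega\cdot Th=0$ for every $h$, because $S^\top\xi=(I+\varepsilon D)\xi$.

We bound $\tilde v(x+h)$ using the unit vector $\omega(h)=(\omega+Th)/|\omega+Th|$. Recalling that $\omega_i=0$ when $x_i\in\mathbb Z$, we find
$$x+h+\varepsilon R(x+h)\omega(h)=x^*+Sh+\varepsilon r(h)+O(|h|^3),$$
where
$$r(h)=\gamma(\omega_ih_i^2)_{i=1}^d+\big(R(x+h)-R\big)Th-\tfrac12|Th|^2R\omega.$$
With $n=\xi/|\xi|$, the three terms give
$$\xi\cdot r(h)\le|\xi|\Big(-\frac\gamma2\sum_in_i^2h_i^2+2\gamma^2|h|^2+4\gamma^2|h|^2\Big).$$
Expanding $v$ at $x^*$ and using (9), we obtain
$$X\le S^\top\nabla^2v(x^*)S+\varepsilon|\xi|\big(12\gamma^2I-\gamma\operatorname{diag}(n_i^2)\big).$$

We take the trace against $A(P)$. The matrix $SA(P)S^\top$ is a multiple of $A(\xi)$, so the Hessian of $v$ contributes zero. By (10) we have $P_i^2/|P|^2\ge n_i^2/2$, and also $\sum_in_i^4\ge1/d$. Thus
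$$\operatorname{tr}\big(A(P)\operatorname{diag}(n_i^2)\big)\ge1+\frac{p-2}{2d}\ge\frac p{2d}.$$
Since $\operatorname{tr}A(P)\le2p$, we conclude that
$$\operatorname{tr}(A(P)X)\le\varepsilon p\gamma|\xi|\Big(24\gamma-\frac1{2d}\Big)\le-\frac{\gamma}{8d}\,\varepsilon p|P|.$$
Now $DF(P)=|P|^{p-2}A(P)$ and $DF(0)=0$. Lemma A.1, applied to $-V$, proves (b) with $c_0=\gamma/(8d)$.

**Proof of (c).** The ellipsoid $x+\varepsilon R\,\overline B(0,1)$ has semi-axes in $[\varepsilon,2\varepsilon]$ and outer normal $-n$ at $x^*$. It therefore contains the ball of radius $\varepsilon/2$ centered at $x'=x^*+\varepsilon n/2$. We have $v\ge\tilde v(x)$ on this ball, with equality at $x^*$, and $v\ge\tilde v(x')$ on $\overline B(x',\varepsilon)$.

On the annulus between these two balls, compare $v$ with the radial $p$-harmonic function that has boundary values $\tilde v(x)$ and $\tilde v(x')$. This function is affine in $|\cdot-x'|^\theta$, where $\theta=(p-d)/(p-1)$. Differentiating at $x^*$ gives
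$$|\xi|\le\frac{2\theta}{2^\theta-1}\cdot\frac{\tilde v(x)-\tilde v(x')}{\varepsilon}\le\frac3\varepsilon\Big(\operatorname{osc}_{B(\hat x,3\varepsilon)}V+\varepsilon^2\Big).$$
Since $|P|\le2|\xi|$, part (c) follows. ∎

## C Proof of Theorem 3.2

We use two lemmas, which are proved in Sections C.3 and C.4. The first shows that a density of bounded contrast can turn the flux.

**Lemma C.1.** *There is an absolute constant $c_*\in(0,1)$ with the following property. Let $p\ge2d$, $0<k\le p$ and*
$$0\le\alpha\le c_*\frac{\min(k^2,\sqrt k)}{\sqrt p}.$$
*Let $\Omega\subset(0,1)^d\setminus O$ be open and let $V$ be Lipschitz on $Q$. Suppose that $J\in L^\infty(\Omega;\mathbb R^d)$ satisfies*
$$\operatorname{div}J\ge0\ \text{ weakly},\qquad|J-F(\nabla V)|\le\alpha|\nabla V|^{p-1}\ \text{ almost everywhere in }\Omega.$$
*Then for every $\delta>0$ there is a smooth density $\mu_0$ of contrast at most $e^k$ such that*
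$$\max_{\overline\Omega}(V-f_{p,\mu})\le\max_{\partial\Omega}(V-f_{p,\mu})+\delta$$
*whenever $\mu$ is proportional to $\mu_0$ on $\Omega$.*

**Lemma C.2.** *Let $p\ge2d$, and let $v$ be $p$-harmonic near $\overline B(0,1)$. Suppose that $|v(x)-a\cdot x|\le\lambda$ on this ball, where $|a|\le1$ and $0<\lambda\le\lambda_0(d)$. Then*
$$|\nabla v(0)|^2-a\cdot\nabla v(0)\le C\sqrt\lambda.$$

We also use four published facts, valid for $d\ge2$.

- **(F1)** A locally uniform limit of $p$-harmonic functions, as $p\to\infty$, is infinity-harmonic [3].
- **(F2)** Infinity-harmonic functions are everywhere differentiable [11].
- **(F3)** If $u$ is infinity-harmonic near $\overline B(x,r)$, then $\max_{\partial B(x,r)}u\ge u(x)+r|\nabla u(x)|$, and likewise for $-u$ [8].
- **(F4)** Suppose that $u$ is continuous near $x_0$ and infinity-harmonic in a punctured neighborhood of $x_0$. Then either $u$ is infinity-harmonic near $x_0$, or $u(x)=u(x_0)+b|x-x_0|+o(|x-x_0|)$ for some $b\ne0$ [21].

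By (4) and (5), every sequence $p\to\infty$ has a subsequence along which $v_p$ converges uniformly to a $1$-Lipschitz interpolant $u$. By (F1), $u$ is infinity-harmonic outside $\tilde O$.

Let $x_p\to x\notin\tilde O$ and $a=\nabla u(x)$. We apply Lemma C.2 to $(v_p(x_p+r\,\cdot)-v_p(x_p))/r$, letting first $p\to\infty$ and then $r\to0$. It follows that $\nabla v_p(x_p)$ is bounded, and that each of its limit points $\xi$ satisfies $|\xi|^2\le a\cdot\xi$. Equivalently,
$$\big|\xi-\tfrac12\nabla u(x)\big|\le\tfrac12|\nabla u(x)|. \tag{11}$$
Since the original sequence was arbitrary, we also obtain
$$|\nabla v_p|\le2\quad\text{on any fixed compact subset of }\mathbb R^d\setminus\tilde O,\text{ for all large }p. \tag{12}$$

### C.1 Proof of part (a)

We prove a local statement. It implies part (a), because every sequence of exponents tending to infinity has a subsequence to which it applies.

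**Proposition C.3.** *Suppose that $v_p\to u$ uniformly along a sequence $p\to\infty$. There is $x_0\in O$ such that, for every $r>0$ and $K>1$, the following holds with some $c>0$. For every large $p$ in the sequence, there is a smooth density $\mu_0$ of contrast at most $K$ such that $\mathcal D_p(\mu)\ge c/\sqrt p$ whenever $\mu$ is proportional to $\mu_0$ on $Q\cap B(x_0,r)$.*

*Proof.* **Step 1: Choice of a label and a direction.** Call a nontrivial segment *steep* if $u$ increases along it with slope one. Since $L=1$, some pair of labeled points is joined by a steep segment.

Suppose that $u$ is infinity-harmonic near $x$ and that $\nabla u(x)=e$ is a unit vector. By (F3) and the Lipschitz bound, there are steep segments starting and ending at $x$. By differentiability, both have direction $e$. Thus $x$ lies in the interior of a steep segment with direction $e$.

Since $u$ is bounded, every steep segment lies in a maximal one. The function $u$ is not infinity-harmonic near either endpoint of a maximal steep segment, since otherwise (F2) and the preceding paragraph would extend the segment. In particular, both endpoints belong to $\tilde O$. This has two consequences.

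First, we may apply (F4) at the lower endpoint of a maximal steep segment. After reflecting, and subtracting a constant from the labels, we obtain $x_0\in O$ with
$$u(x)=|x-x_0|+o(|x-x_0|). \tag{13}$$
Second, if a unit vector $e$ is not parallel to the difference of two distinct points of $\tilde O$, then $\nabla u\ne e$ everywhere outside $\tilde O$.

Only countably many directions are excluded. Since $d\ge2$, we can fix such an $e$ with all $e_i\ne0$ and with $x_0+se\in(0,1)^d$ for small $s>0$.

**Step 2: Choice of a region.** Decrease $r$ so that $r\le1/2$ and so that the punctured ball $\overline B(x_0,r)\setminus\{x_0\}$ avoids $\tilde O$ and has $u>0$. Let $D_0=B(x_0,r)\cap(0,1)^d$. For $x\notin\tilde O$, define
$$\sigma(x)=\limsup_{p\to\infty,\ x'\to x}e\cdot\nabla v_p(x').$$
This function is upper semicontinuous, and (11) gives
$$-1\le\sigma\le\tfrac12\big(|\nabla u|+e\cdot\nabla u\big)<1.$$
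Hence $\max_{\partial B(x_0,r)}\sigma<1$. On a face $\{x_i\in\{0,1\}\}$, symmetry gives $\partial_iu=0$, so that $\sigma\le\frac12\big(1+\sqrt{1-e_i^2}\big)$. Consequently there is $\ell\in(0,1)$ with $\sigma\le\ell$ on $\partial D_0\setminus\{x_0\}$.

Let $\ell'=(1+\ell)/2$. By (13), for small $s_0$ the segment $\Sigma=\{x_0+se:s_0\le s\le2s_0\}$ lies in $D_0$, and the mean slope of $u$ on it exceeds $\ell'$. Define $\beta>0$ by
$$3\beta=(\ell'-\ell)\min_\Sigma u.$$
The function $u\,(\sigma-\ell)$, set equal to zero at $x_0$, is upper semicontinuous on $\overline{D_0}$ and nonpositive on $\partial D_0$. The set where it is at least $\beta$ is therefore a compact subset of the convex set $D_0$. We can thus choose a convex open set $D$ with $\Sigma\subset D\Subset D_0$ and
$$u\,(\sigma-\ell)<\beta\quad\text{on }\partial D. \tag{14}$$

**Step 3: The sheared function.** Set $\varepsilon=c_1/\sqrt p$ and $t=c_2\varepsilon$. We will choose $c_2>0$ small, then $c_1>0$ small, and finally $p$ large. Let
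$$U(z)=\max_{z'}\Big\{v_p(z')-\frac{|z-z'|^2}{2t}\Big\}.$$
This function is semiconvex, and the maximizers lie within $C\sqrt t$ of $z$. By (12), for large $p$ the function $U$ is $2$-Lipschitz on $\overline D$ and satisfies $0<U\le1$ and $0\le U-v_p\le2t$ there. We redefine $U$ outside $\overline D$ so that it is $2$-Lipschitz on $\mathbb R^d$. Put
$$\Phi(z)=z-\varepsilon U(z)e,\qquad g(s)=(1-\varepsilon\ell)\frac{\exp(ts)-1}{t},\qquad V=g\circ U\circ\Phi^{-1}.$$
For large $p$, the map $\Phi$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$, and $\Omega=\Phi(D)$ is compactly contained in $D_0$.

Let $m_p(z)$ be the average of $e\cdot\nabla v_p$ on the segment $[\Phi(z),z]$. For $z\in\overline D$,
$$(V-v_p)(\Phi(z))=\varepsilon U(z)\big(m_p(z)-\ell\big)+O(t), \tag{15}$$
with an absolute implied constant. Choose $c_2$ so that the error term is at most $\beta\varepsilon/4$.

By (14) and compactness, $U(m_p-\ell)\le\beta+o(1)$ uniformly on $\partial D$. For an interior bound, iterate $\Phi$ from the upper endpoint of $\Sigma$ until the orbit leaves $\Sigma$. The steps tile a segment whose endpoints are within $\varepsilon$ of those of $\Sigma$. For large $p$, the mean slope of $v_p$ on this segment exceeds $\ell'$. Hence $m_p(z)\ge\ell'$ for some $z\in\Sigma$, and at this point $U(m_p-\ell)\ge3\beta-o(1)$. From (15) we conclude that
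$$\max_{\overline\Omega}(V-v_p)\ge\max_{\partial\Omega}(V-v_p)+\beta\varepsilon. \tag{16}$$

**Step 4: A flux for the sheared function.** For $|\xi|\le2$, define
$$\eta(\xi)=\frac{\xi}{1-\varepsilon e\cdot\xi},\qquad q(\xi)=\frac{\varepsilon|\xi|^2e}{1-\varepsilon e\cdot\xi},\qquad\tilde F(\xi)=|\eta|^{p-2}(\xi-q).$$
The field $\tilde F$ is $C^1$, with $D\tilde F(0)=0$. For $\xi\ne0$ we have $\nabla_\xi\log|\eta|=(\xi+q)/|\xi|^2$, and so
$$D\tilde F=|\eta|^{p-2}\Big(I-Dq+(p-2)\frac{(\xi-q)\otimes(\xi+q)}{|\xi|^2}\Big).$$
The terms of size $p\varepsilon$ cancel in the symmetric part. That part equals $|\eta|^{p-2}(A+E)$, where $A=A(\xi)$ and
$$E=-(p-2)\frac{q\otimes q}{|\xi|^2}-\operatorname{sym}Dq,\qquad\|E\|_{\mathrm F}\le C(c_1^2+\varepsilon)|\xi|.$$
Here $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. For small $c_1$ and large $p$, the matrix $A+E$ is positive definite.

Let $z\in D$ be a point of twice differentiability of $U$ with $\xi=\nabla U(z)\ne0$, and let $z'$ be its maximizer. Then $\nabla v_p(z')=\xi$, and the definition of $U$ gives
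$$h^\top\nabla^2U(z)h\ge h'^\top\nabla^2v_p(z')h'-|h-h'|^2/t\qquad\text{for all }h,h'.$$
As in [9], take $h$ and $h'$ to be corresponding columns of $(A+E)^{1/2}$ and $A^{1/2}$, and sum. Since $\operatorname{tr}(A\nabla^2v_p(z'))=0$, we obtain
$$\operatorname{tr}\big((A+E)\nabla^2U(z)\big)\ge-\|Y\|_{\mathrm F}^2/t,\qquad Y=(A+E)^{1/2}-A^{1/2}.$$
The identity $(A+E)^{1/2}Y+YA^{1/2}=E$ and the bound $A\ge I$ imply $\|Y\|_{\mathrm F}\le\|E\|_{\mathrm F}$.

Now let $W=g'(U)^{p-1}\tilde F(\nabla U)$, and write $\xi=\nabla U$. We have $g''=tg'$ and $\xi\cdot\tilde F(\xi)\ge\frac12|\eta|^{p-2}|\xi|^2$. Lemma A.1 therefore yields, weakly in $D$,
$$\operatorname{div}W\ge\frac{g'(U)^{p-1}|\eta|^{p-2}|\xi|^2}{t}\Big(\frac{(p-1)t^2}{2}-C(c_1^2+\varepsilon)^2\Big).$$
The last factor tends to $c_1^2c_2^2/2-Cc_1^4$, which is positive for small $c_1$. Hence $\operatorname{div}W\ge0$ for large $p$.

Define $J$ on $\Omega$ by $J\circ\Phi=(D\Phi)W/\det D\Phi$. For every test function $\zeta$, a change of variables gives $\int_\Omega J\cdot\nabla\zeta=\int_DW\cdot\nabla(\zeta\circ\Phi)$. Thus $\operatorname{div}J\ge0$. Since $D\Phi=I-\varepsilon e\otimes\xi$, at the point $\Phi(z)$ we have
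$$\nabla V=g'(U)\,\eta,\qquad J=|\nabla V|^{p-2}g'(U)\,\frac{(I-\varepsilon e\otimes\xi)(\xi-q)}{1-\varepsilon e\cdot\xi},$$
where $U$, $\xi$, $\eta$ and $q$ are evaluated at $z$. It follows that $|J-F(\nabla V)|\le C\varepsilon|\nabla V|^{p-1}$.

**Step 5: Conclusion.** Decrease $c_1$, depending on $K$, so that Lemma C.1 applies with $k=\log K$ and $\alpha=C\varepsilon$. Take $\delta=\beta\varepsilon/2$. Comparing the conclusion of that lemma with (16) gives $\beta\varepsilon\le2\mathcal D_p(\mu)+\beta\varepsilon/2$. Hence $\mathcal D_p(\mu)\ge\beta c_1/(4\sqrt p)$. ∎

### C.2 Proof of part (b)

Choose a nonzero smooth function $h$ with compact support strictly between two consecutive label values. For large $p$, set
$$f=v_p+\frac{h(v_p)}{p},\qquad\mu^2=\Big(1+\frac{h'(v_p)}{p}\Big)^{1-p}.$$
The function $f$ interpolates the labels, and $\mu^2F(\nabla f)=F(\nabla v_p)$. By (2), $f=f_{p,\mu}$. Therefore $\mathcal D_p(\mu)=\|h\|_\infty/p$.

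By (4) and (5), the set $\{v_p\in\operatorname{supp}h\}$ stays a fixed distance away from $\tilde O$. Then (12) gives $|\nabla\log\mu|\le2\|h''\|_\infty$ for large $p$. It remains to scale $h$ so that $2\|h''\|_\infty\le\Lambda$. ∎

### C.3 Proof of Lemma C.1

**A single laminate.** Let $\eta,j\in\mathbb R^d$ satisfy $|j-F(\eta)|\le\alpha|\eta|^{p-1}$. We claim that there are a unit vector $\nu$, a vector $\tau\perp\nu$, a number $b$ with $|b|\le|\eta|$, and weights $w_\pm\in[e^{-k},e^k]$ such that
$$j\pm\tau=w_\pm F(\eta\pm b\nu). \tag{17}$$

This is trivial for $\eta=0$, so by homogeneity assume $|\eta|=1$. Write $j=j_0(\eta-\alpha'\eta^\perp)$, where $\eta^\perp$ is a unit vector orthogonal to $\eta$, $|j_0-1|\le\alpha$ and $0\le\alpha'\le2\alpha$. Let $a=c'\min(k,1)$, where $c'\le1/2$ is a small absolute constant. If $c_*\le c'^2/8$, then $4\alpha/a^2\le1/2$. By the intermediate value theorem, there is $\vartheta\in[0,\pi/6]$ with
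$$\sin\vartheta\le\frac{4\alpha}{a^2},\qquad\frac{a^2\sin\vartheta\cos\vartheta}{1-a^2\sin^2\vartheta}=\alpha'.$$
Set
$$\nu=\eta\sin\vartheta+\eta^\perp\cos\vartheta,\qquad b=a\sin\vartheta,\qquad s=\frac{j_0(1-a^2)}{1-a^2\sin^2\vartheta},\qquad j_\pm=\frac{s}{1\pm a}(\eta\pm b\nu).$$
Then $j_+\cdot\nu=j_-\cdot\nu=s\sin\vartheta$, and
$$\frac{j_++j_-}{2}=\frac{s}{1-a^2}\big(\eta-a^2\sin\vartheta\,\nu\big)=j.$$
Thus (17) holds with $\tau=j_+-j$ and
$$w_\pm=\frac{s}{1\pm a}\Big(1+(a^2\pm2a)\sin^2\vartheta\Big)^{-(p-2)/2}.$$
With absolute constants,
$$|\log w_\pm|\le C\Big(a+\alpha+\frac{p\alpha^2}{a^3}\Big)\le C\Big(c'+c_*+\frac{c_*^2}{c'^3}\Big)k.$$
This is at most $k$ if we choose first $c'$ and then $c_*$ small. The claim follows.

**Patching laminates.** From now on $p$ is fixed. Let $\delta'>0$. By the Lebesgue differentiation and Vitali covering theorems, there are finitely many disjoint closed cubes $Q_i\subset\Omega$, and pairs $(\eta_i,j_i)$ as above, such that
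$$\Big|\Omega\setminus\bigcup_iQ_i\Big|+\sum_i\int_{Q_i}\big(|\nabla V-\eta_i|+|J-j_i|\big)\le\delta'.$$
The pairs are values of $(\nabla V,J)$ at Lebesgue points, so they are bounded independently of $\delta'$. Let $\nu_i,\tau_i,b_i,w_{i,\pm}$ be given by (17).

Choose cutoffs $0\le\chi_i\le1$ supported in the interior of $Q_i$ and equal to one on slightly smaller cubes, omitting total volume at most $\delta'$. Let $\psi(s)=\operatorname{dist}(s,\mathbb Z)$ and $\phi_i(x)=N^{-1}\chi_i(x)\psi(N\nu_i\cdot x)$. Define
$$V_N=V+\sum_ib_i\phi_i,\qquad J_N=J+\sum_i\big((\nu_i\cdot\nabla\phi_i)\tau_i-(\tau_i\cdot\nabla\phi_i)\nu_i\big).$$
The added fields are divergence free, so $\operatorname{div}J_N\ge0$. Also $V_N=V$ on $\partial\Omega$, and $V_N\to V$ uniformly as $N\to\infty$.

Let $w=w_{i,\pm}$ on the part of $Q_i$ where $\psi'(N\nu_i\cdot x)=\pm1$, and let $w=1$ elsewhere. For large $N$, the residual $\mathcal R=wF(\nabla V_N)-J_N$ is bounded independently of $\delta'$. By (17), its $L^1(\Omega)$ norm is $O(\delta')$. We can therefore make $\|\mathcal R\|_{L^{p/(p-1)}(\Omega)}$ and $\|V_N-V\|_\infty$ arbitrarily small. This remains true after mollifying $w$ at a sufficiently small scale, which preserves the bounds $e^{-k}\le w\le e^k$. Set $\mu_0=\sqrt w$.

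**Comparison.** Let $\mu$ be proportional to $\mu_0$ on $\Omega$, and let $f=f_{p,\mu}$. Define $\zeta=\big(V_N-f-\max_{\partial\Omega}(V-f)\big)_+$ in $\Omega$, and $\zeta=0$ elsewhere. Then $\zeta\in W_0^{1,p}(\Omega)$. We combine (2), the inequality $\int J_N\cdot\nabla\zeta\le0$, and the standard bound $(F(a)-F(b))\cdot(a-b)\ge2^{2-p}|a-b|^p$ to get
$$2^{2-p}e^{-k}\int_\Omega|\nabla\zeta|^p\le\int_\Omega w\big(F(\nabla V_N)-F(\nabla f)\big)\cdot\nabla\zeta\le\int_\Omega\mathcal R\cdot\nabla\zeta.$$
By Hölder's inequality and (4), $\|\zeta\|_\infty\le\delta/2$ once $\mathcal R$ is small enough. Taking also $\|V_N-V\|_\infty\le\delta/2$ completes the proof. ∎

### C.4 Proof of Lemma C.2

We follow the Bernstein argument of [11]. Where $\nabla v\ne0$, write $g=|\nabla v|$, $n=\nabla v/g$, $H=\nabla^2v$, $A=A(\nabla v)$ and $S=\operatorname{tr}(HAH)$. The linearized operator is
$$\mathcal L\phi=\operatorname{tr}(A\nabla^2\phi)+b\cdot\nabla\phi,\qquad b=\frac{2(p-2)}{g}\big(Hn-(n^\top Hn)n\big).$$
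It annihilates $v$ and each $\partial_iv$, and $|b|\le2\sqrt{pS}/g$.

Let $\psi=g^2-a\cdot\nabla v$ and $z=v-a\cdot x$. Then
$$\mathcal L\psi=2S,\qquad A\nabla\psi\cdot\nabla\psi\le(1+2g)^2S.$$
Since $n\cdot\nabla z=\psi/g$ and $\mathcal Lz=-b\cdot a$, we also have
$$\mathcal L(z^2)\ge\frac{p\psi^2}{g^2}-\frac{4\lambda\sqrt{pS}}{g}.$$

Fix a cutoff $0\le\chi\le1$ supported in $B(0,1)$ with $\chi(0)=1$. Consider a maximum point of $\chi^2\psi+z^2/\lambda$ over the closed ball, and let $m$ be the value of $\chi^2\psi$ there. Then $\psi(0)\le m+\lambda$, so it suffices to show that $m\le C\sqrt\lambda$.

We may assume $m>0$. The maximum point is then interior, and $g>0$ and $m\le\psi\le g(1+g)$ there. Applying $\mathcal L$ at this point gives
$$0\ge2\chi^2S-C\chi\sqrt{pS}\,(1+g)-Cp(1+g)^2+\frac{p\psi^2}{\lambda g^2}-\frac{4\sqrt{pS}}{g}.$$
By Young's inequality and $\chi^{-2}=\psi/m\le\psi^2/m^2$, we obtain
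$$\frac{\psi^2}{\lambda}\le Cg^2(1+g)^2+\frac{C\psi^2}{m^2}.$$
Hence either $m^2\le2C\lambda$, or $\psi\le C\sqrt\lambda\,g(1+g)$. In the second case, the bound $\psi\ge g(g-1)$ forces $g\le2$ when $\lambda$ is small. In both cases $m\le C\sqrt\lambda$. ∎

## D Proof of Theorem 3.3

Let $(r,\theta)$ be the polar coordinates of $(x_1+1,x_2+1)$. On $Q$, the function $\theta$ is smooth, $1$-Lipschitz and $p$-harmonic for every $p$, with $|\nabla\theta|=1/r$. Let $M\xi=(-\xi_2,\xi_1,0,\dots,0)$. Then
$$\nabla|\nabla\theta|\cdot\frac{M\nabla\theta}{|\nabla\theta|}=\frac1{r^2}\ge\frac18.$$

Fix $\chi\in C_c^\infty((0,1)^d)$ with $\max\chi=1$. Put $\alpha=c_*\sqrt{(\log K)/p}$ and
$$V=\theta+c\alpha\chi,\qquad J=|\nabla V|^{p-2}(\nabla V+\alpha M\nabla V).$$
Since $\operatorname{div}(M\nabla V)=0$, for small $c=c(d)>0$ we have
$$\frac{\operatorname{div}J}{|\nabla V|^{p-2}}=\operatorname{tr}\big(A(\nabla V)\nabla^2V\big)+\alpha(p-2)\nabla|\nabla V|\cdot\frac{M\nabla V}{|\nabla V|}\ge-Cc\alpha p+\frac{\alpha(p-2)}{16}\ge0.$$

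Let $O$ be a finite $\delta$-net of $\partial Q$, labeled by the values of $\theta$. By (4) and (5), every density of contrast at most $K\le e^p$ satisfies $|f_{p,\mu}-\theta|\le C\sqrt\delta$ on $\partial Q$. The comparison principle gives $v_p\le\theta+C\sqrt\delta$ in $Q$. On the other hand, Lemma C.1 with $\Omega=(0,1)^d$ provides a smooth density of contrast at most $K$ with $f_{p,\mu}\ge V-C\sqrt\delta$ in $Q$. Thus $\mathcal D_p(\mu)\ge c\alpha-C\sqrt\delta$, which is at least $c\alpha/2$ for small $\delta$. ∎

## E Proof of Corollary 4.1

**Part (a).** If $\mu$ is continuous, then for every $k>0$ we can decompose $\log\mu$ as in Theorem 3.1 with some finite $\Lambda$. Hence $\limsup_p\sqrt p\,\mathcal D_p(\mu)\le C\sqrt k$ for every $k>0$.

If $\mu$ is $s$-Hölder, mollifying $\log\mu$ at scale $h$ gives $k=O(h^s)$ and $\Lambda=O(h^{s-1})$. The choice $h=p^{-1/(2-s)}$ yields the stated rate.

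**Part (b).** For $N\in\mathbb N$, let
$$\mathcal F_N=\big\{\varphi\in C(Q):\ \mathcal D_p(e^\varphi)\le N\delta_p/\sqrt p\ \text{ for all integers }p\ge2d\big\}.$$
If $\varphi_j\to\varphi$ uniformly, then the functions $f_{p,e^{\varphi_j}}$ form a minimizing sequence for the problem with density $e^\varphi$. By compactness and uniqueness, they converge uniformly to $f_{p,e^\varphi}$. Hence $\mathcal F_N$ is closed.

To see that $\mathcal F_N$ has empty interior, fix $\varphi\in C(Q)$ and $\kappa>0$. Take a sequence of integers along which $v_p$ converges uniformly, and let $x_0$ be given by Proposition C.3. Choose $\tilde\varphi\in C(Q)$ within $\kappa$ of $\varphi$ and constant on $Q\cap B(x_0,r)$ for some $r>0$. Apply the proposition with $K=e^\kappa$, normalizing $\mu_0$ so that $0\le\log\mu_0\le\kappa$.

The function $\tilde\varphi+\log\mu_0$ lies within $2\kappa$ of $\varphi$, and the corresponding density satisfies $\mathcal D_p\ge c/\sqrt p$. For large $p$ in the sequence we have $c>N\delta_p$, so this function is not in $\mathcal F_N$. Thus each $\mathcal F_N$ is nowhere dense, and the conclusion holds on the residual set $C(Q)\setminus\bigcup_N\mathcal F_N$. ∎
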